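# Petal Networks Maximize the Spectral Gap of Every Topology with Two Cyclic Blocks or Four Pendant Nodes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Fix a network topology with $\beta$ independent cycles and $\ell$ pendant nodes, and choose both the number of relay nodes on each edge and the consensus weights. As the number of relays grows, this becomes the problem of Band and Lévy: maximize the spectral gap $\lambda_1$ of a metric graph of total length $L$ over its edge lengths, zero lengths being allowed. We solve it for every topology except a single cyclic block carrying at most three pendant edges at distinct nodes. The maximum of $L\sqrt{\lambda_1}$ is $\pi(\beta+\ell/2)$. It is attained by a Petal network, which is the only optimal shape when $\ell\ge4$. This proves the Band–Lévy conjecture for all these topologies. For $\beta\ge1$ and $\ell\neq3$ we also find the best upper bound that depends only on $\beta$ and $\ell$.**

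*Index Terms*— **Distributed Consensus, Petal Networks, Metric Graphs, Spectral Gap.**

## I. INTRODUCTION

The Fastest Distributed Consensus (FDC) problem asks for the weights that make linear averaging on a given graph converge fastest. It is a semidefinite program [2], and closed forms are known for special families. Jafarizadeh [1] treated Petal networks, in which bundles of parallel paths, called leaves, share a central node. He observed that his method handles some leaves only once they are attached to other leaves (see also [3]), and asked for analytical solutions on general topologies.

We consider general topologies and let the designer choose the path lengths as well as the weights. For long paths this is the optimization problem of Band and Lévy [4]. They conjectured that every topology is optimized by a *stower* or a *mandarin*. In the language of [1], an optimal stower is a Petal network whose leaves consist of one or two paths, and a mandarin is a single leaf standing alone.

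Band and Lévy settled trees (see also [6]), stowers, and certain gluings of graphs whose optimizers are already known. Mandarins were settled in [5]. For general topologies with $E$ edges, and apart from a few small cases, the published bounds known to us are $L\sqrt{\lambda_1}\le\pi(E-\ell/2)$ [4] and $L\sqrt{\lambda_1}\le\pi(3\beta+\ell)/2$ [7]. A related inequality between length and diameter appears in [8].

We prove that the Petal network is optimal as soon as there are two blocks containing cycles, or four pendant nodes, or two pendant edges at one node. Nothing is assumed about the inside of the blocks. The proof combines Prüfer angles with a fractional form of Hakimi's orientation theorem [9]. The resulting angle assignments resemble the coherent angle systems used for circle patterns [10].

Section II fixes notation, Section III states the results, Section IV proves them, and Section V lists what remains open.

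## II. PRELIMINARIES

### *A. Distributed Consensus*

On a graph with $N$ nodes, consensus runs as $x(t+1)=Wx(t)$. The matrix $W$ is symmetric, satisfies $W\mathbf 1=\mathbf 1$, and vanishes on distinct non-adjacent nodes. Its entries may be negative. The convergence factor is the Second Largest Eigenvalue Modulus, $SLEM=\|W-\mathbf 1\mathbf 1^T/N\|_2$.

### *B. Skeletons and Metric Graphs*

A *skeleton* $\mathcal S$ is a connected multigraph with at least one edge and no node of degree two. The single loop is also allowed. It has cycle rank $\beta=|E|-|V|+1$ and $\ell$ *pendant* nodes, that is, nodes of degree one. A block is *cyclic* if it contains a cycle, and every loop counts as a cyclic block.

Giving each edge a length $\theta_e$ produces a metric graph $\Gamma$ of total length $|\Gamma|$. Edges of length zero are contracted. Functions on $\Gamma$ are continuous and edgewise $H^1$, and

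$$\lambda_1(\Gamma)=\min\Big\{\int f'^2\ :\ \int f=0,\ \int f^2=1\Big\}.$$

Nodes of degree two may be inserted or suppressed freely. By [4, Appendix A], $\lambda_1$ is continuous on the closed simplex of edge lengths, so we may define

$$\sigma(\mathcal S)=\max_{\theta\ge0,\ \theta\neq0}|\Gamma|\sqrt{\lambda_1(\Gamma)} .$$

For a subgraph $H$ write $Q_H(f)=\int_H(f'^2-f^2)$. The *index* of a form is the largest dimension of a subspace on which it is negative definite. Thus $\lambda_1(\Gamma)\ge1$ if and only if $Q_\Gamma$ has index at most one. Contracting a connected subgraph does not decrease $\lambda_1$, since functions extend to it by a constant.

On an edge of length $\theta<\pi$ with end values $a,b$, the minimum of $Q$ is

$$M_\theta(a,b)=\frac{(a^2+b^2)\cos\theta-2ab}{\sin\theta}. \tag{1}$$

On a pendant edge of length $x<\pi/2$ with value $a$ at its inner end, the minimum is $-a^2\tan x$. We take $\operatorname{arccot}$ in $(0,\pi)$ and put

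$$\xi(\kappa)=2\operatorname{arccot}(\kappa/2),\qquad \kappa\ge0 .$$

### *C. Shares*

Suppose there are no loops and all edges are shorter than $\pi/2$. *Shares* of an edge $e=uw$ are numbers $\psi_{e,u},\psi_{e,w}\ge0$ with sum $\pi-\theta_e$. The *load* of a node is the sum of its shares. We use the fractional form of Hakimi's theorem [9], which follows from max-flow min-cut.

*Orientation criterion.* A set of edges has shares with load at most $c_w\ge0$ at each node $w$ if and only if $\sum_{e\subseteq Z}(\pi-\theta_e)\le\sum_{w\in Z}c_w$ for every node set $Z$.

For a subgraph $H$, which may have isolated nodes, put

$$\rho(H)=\pi|V(H)|-\sum_{e\in H}(\pi-\theta_e).$$

Then $\rho(H\cup H')+\rho(H\cap H')=\rho(H)+\rho(H')$. For connected $H$ we have $\rho(H)=\pi+|H|-\pi\beta(H)$.

## III. MAIN RESULTS

### *A. Optimality of Petal Networks*

Let $P(\beta,\ell)$ be the metric graph with $\beta$ loops of length $\pi$ and $\ell$ pendant edges of length $\pi/2$ at one central node. It is the scaling limit of a Petal network with $\beta$ leaves of order $(m,2)$ and $\ell$ leaves of order $(m,1)$.

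Call a skeleton *exceptional* if it consists of one cyclic block and at most three pendant edges attached at distinct nodes.

*Theorem 1.* If $\mathcal S$ is not exceptional, then

$$\sigma(\mathcal S)=\pi\Big(\beta+\frac\ell2\Big),$$

and $P(\beta,\ell)$ attains this value. If $\ell\ge4$, it is the only optimal metric graph up to scaling.

### *B. Arbitrary Skeletons*

*Theorem 2.* Every skeleton satisfies $\sigma(\mathcal S)\le\pi\beta+c_\ell$, with $c_\ell$ as in Table 1. For each $\beta\ge1$ and $\ell\ne3$, some skeleton attains equality.

| $\ell$ | $0,\ 1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| $c_\ell$ | $\pi$ | $4\arctan\sqrt2\approx1.216\pi$ | $4\arccos\frac13\approx1.567\pi$ | $\ell\pi/2$ |

Table 1. The constants of Theorem 2.

Since $c_\ell>\ell\pi/2$ for $\ell\le2$, Theorem 1 does not extend to all skeletons.

### *C. Fastest Consensus*

A *realization* of $\mathcal S$ with $R$ relays is a simple graph obtained by inserting $R$ nodes into the edges of $\mathcal S$. Let $s_R$ be the smallest *SLEM* over all such realizations and all weight matrices.

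*Theorem 3.* If $R>\sigma(\mathcal S)/\pi$, then $s_R\ge\cos(\sigma(\mathcal S)/R)$. For fixed $\mathcal S$ and $R\to\infty$,

$$1-s_R=(1+o(1))\,\frac{\sigma(\mathcal S)^2}{2R^2}.$$

For a non-exceptional skeleton the best consensus gap is therefore asymptotic to $\pi^2(2\beta+\ell)^2/(8R^2)$, and it is reached by realizations whose limiting shape is a Petal network.

### *D. One Attached Leaf*

The theorems rest on the following inequality. The term $\kappa f(v)^2$ represents a leaf attached at $v$.

*Theorem 4.* Let $G$ be a connected metric graph with a marked node $v$ and no pendant node other than possibly $v$. Let $\kappa\ge0$. If $Q_G(f)-\kappa f(v)^2$ has index at most one, then

$$|G|\le\pi\beta(G)+\xi(\kappa).$$

## IV. PROOF OF MAIN RESULTS

Subsections A–D prove Theorem 4, and Subsections E–G deduce the other theorems.

### *A. Two Lemmas on Shares*

Here graphs are subdivided so that they have no loops and all edges are shorter than $\pi/2$.

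*Lemma 1.* Let $X$ be a set of non-isolated nodes of $H$, and let $\kappa_w\in\mathbb R$ for $w\in X$. Suppose that $Q_H(f)+\sum_X\kappa_wf(w)^2\ge0$ whenever $f$ vanishes at the nodes outside $X$. Then

$$\sum_{e\text{ meets }X}(\pi-\theta_e)\ge\sum_{w\in X}\tau_w,\qquad \tau_w=\begin{cases}\operatorname{arccot}\kappa_w&\deg w=1,\\ \xi(\max(\kappa_w,0))&\deg w\ge2.\end{cases}$$

The inequality is strict if some node of $X$ has degree at least three.

*Proof.* By (1), the form gives a positive semidefinite matrix $A$ on $\mathbb R^X$ with nonpositive off-diagonal entries. Perron–Frobenius, applied to each irreducible block, gives $y>0$ with $Ay\ge0$. Put $y=0$ outside $X$. For $w\in X$ and $e=uw$, define $\phi_{e,w}\in(0,\pi)$ by

$$\cot\phi_{e,w}=\frac{y_u-y_w\cos\theta_e}{y_w\sin\theta_e}.$$

If $u\in X$, this is the angle opposite the side $y_w$ in the triangle with sides $y_u,y_w$ and included angle $\theta_e$. Hence $\phi_{e,u}+\phi_{e,w}=\pi-\theta_e$. If $u\notin X$, then $\phi_{e,w}=\pi-\theta_e$. The left side of the claim is therefore $\sum_X\Lambda_w$, where $\Lambda_w=\sum_e\phi_{e,w}$.

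The condition $Ay\ge0$ says that $\sum_e\cot\phi_{e,w}\le\kappa_w$. For degree one this gives $\Lambda_w\ge\tau_w$. For larger degree, $\Lambda_w>\pi$ implies $\Lambda_w>\tau_w$, so assume $\Lambda_w\le\pi$. The two largest angles satisfy

$$\cot\phi+\cot\phi'=\frac{2\sin(\phi+\phi')}{\cos(\phi-\phi')-\cos(\phi+\phi')}\ge2\cot\frac{\phi+\phi'}2\ge 2\cot\frac{\Lambda_w}2,$$

and the other angles are acute. Thus $2\cot(\Lambda_w/2)\le\kappa_w$, strictly if there is a third angle. ∎

We often use the following case. Suppose $H$ is connected, $Q_H\ge0$ on $\{f(p)=0\}$, and $H$ has $\ell'$ pendant nodes other than $p$. Then

$$|H|\le\pi\big(\beta(H)+\ell'/2\big), \tag{2}$$

strictly if a node other than $p$ has degree at least three.

Below we use the conventions $\tan(\pi/2)=+\infty$ and $\infty\cdot0=0$.

*Lemma 2.* Let $K\ni v$ be a subgraph of $G$. Give shares to the edges outside $K$ so that every node outside $K$ has load at most $\pi$, and every share at a node of $K$ is at most $\pi/2$. Suppose that

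$$Q_K(f)-\kappa f(v)^2+\sum_{w\in K}f(w)^2\sum_{e\notin K}\tan\psi_{e,w}\le0 \tag{3}$$

on a two-dimensional space of functions on $K$. Then $Q_G(f)-\kappa f(v)^2\le0$ on a two-dimensional space of functions on $G$.

*Proof.* Take a function from the given space, with node values $y_w$, and adjoin a free value $y_w$ at each node outside $K$. Impose one linear condition at each such node $w$:

- if $w$ has an obtuse share, necessarily on a single edge $e=uw$, require $y_u/\cos\psi_{e,u}+y_w/\cos\psi_{e,w}=0$;
- otherwise require $y_w=0$.

The solutions form a space of dimension at least two. Extend them to the edges outside $K$ by the minimizers in (1).

If $\psi+\psi'=\pi-\theta$ and neither angle is $\pi/2$, then

$$M_\theta(a,b)=a^2\tan\psi+b^2\tan\psi'-\frac{\cos\psi\cos\psi'}{\sin\theta}\Big(\frac a{\cos\psi}+\frac b{\cos\psi'}\Big)^2 .$$

The subtracted term is nonnegative when both shares are below $\pi/2$, and we have made it vanish when one is obtuse. If $\psi'=\pi/2$, then $b=0$ and $M_\theta=a^2\tan\psi$. In all cases $M_\theta\le a^2\tan\psi+b^2\tan\psi'$.

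Sum over the edges outside $K$. At a node with an obtuse share $\psi$, the other shares total at most $\pi-\psi<\pi/2$. Superadditivity of the tangent then gives $\sum_e\tan\psi_{e,w}\le0$. The remaining nodes outside $K$ have value zero, so (3) finishes the proof. ∎

### *B. Reduction to Sparse Graphs*

In Theorem 4, scale $G$ by a factor $r<1$ and replace $\kappa$ by any $\kappa'\in[0,\kappa]$. Pulled back to $G$ and multiplied by $r$, the new form is at least the old one plus $(1-r^2)\int f^2$. Its second eigenvalue is therefore positive, and stays positive under small changes of the lengths. By approximation and subdivision we may assume that

$(*)$ $\ Q_G(f)-\kappa f(v)^2$ is not $\le0$ on any two-dimensional space,

that all edges have length $\delta=\pi/m$ for an integer $m\ge3$, and that $h=\xi(\kappa)\in(0,\pi]$ is a multiple of $\delta$. We must show $\rho(G)\le\pi+h$.

We use induction on $\beta(G)$. If $\beta(G)=0$, then $G$ is a single node and the claim holds.

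Suppose some nonempty subgraph has $\rho<\pi$. One of its components $H$ then has $|H|<\pi\beta(H)$. Contracting $H$ preserves $(*)$, lowers $\beta(G)$ and raises $\rho(G)$. So induction applies unless the contraction creates a pendant node other than $v$.

In that case $v\notin H$, and a single edge leaves $H$. Follow it through nodes of degree two until reaching $v$ or a node of degree at least three. For a point $p$ on this path, let $U_p$ be $H$ together with the path up to $p$. If $|U_p|<\pi\beta(H)$ at the far end, contract that $U_p$ instead, and induction applies.

Otherwise $|U_p|=\pi\beta(H)$ for some $p$. By the strict form of (2), $Q_{U_p}$ is negative on some function vanishing at $p$. By $(*)$, the form is then nonnegative on the functions on the remaining graph $U'$ that vanish at $p$. Apply Lemma 1 with $X=V(U')\setminus\{p\}$, $\kappa_v=-\kappa$ and all other $\kappa_w=0$. It gives

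$$|U'|\le\pi\beta(U')+\operatorname{arccot}\kappa\le\pi\beta(U')+h,$$

and adding $|U_p|$ proves the claim.

We may therefore assume that $G$ is *sparse*: every nonempty subgraph has $\rho\ge\pi$. In particular $G$ is simple. Suppose for a contradiction that $\rho(G)>\pi+h$, so that

$$\rho(G)\ge\pi+h+\delta. \tag{4}$$

### *C. A Node Far from $v$*

For a node or edge $c$, let $\varphi(c)$ be the minimum of $\rho$ over the subgraphs containing $v$ and $c$.

*Lemma 3.* Some node $t$ has $\varphi(t)\ge\pi+h$.

*Proof.* We may assume $\varphi(w)<2\pi$ for all nodes $w$. By modularity, the union $F(c)$ of all minimizers for $c$ is a minimizer. It has two properties.

(a) Every subgraph strictly containing $F(c)$ has larger $\rho$. In particular $F(c)$ is an induced subgraph.

(b) If $c'\in F(c)$, then $F(c')\subseteq F(c)$. Indeed $\rho(F(c)\cap F(c'))\ge\rho(F(c'))$, so $\rho(F(c)\cup F(c'))\le\rho(F(c))$.

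*Maximal members have no loose ends.* Let $F=F(c)$ be maximal under inclusion among these subgraphs. We claim that every node $w\ne v$ of $F$ has degree at least two in $F$. Otherwise, deleting $w$ and its edge, if it has one, lowers $\rho$. So $c$ is $w$ or that edge. The node $w$ is not isolated in $F(w)\subseteq F$, since sparsity would then give $\varphi(w)\ge2\pi$. Hence $c\in F(w)$, and $F(w)=F$. Now $w$ has an edge $e'\notin F$ in $G$. By (b), $F(e')$ strictly contains $F$, a contradiction.

*There is only one maximal member.* Suppose $H_1\neq H_2$ are both maximal. Put $K=H_1\cup H_2$ and $X_1=V(H_1)\setminus V(H_2)$, which is nonempty by (a).

By (a) and the orientation criterion, the edges outside $H_2$ have shares $\psi^1$ with load zero on $H_2$ and load less than $\pi$ elsewhere. Define $X_2$ and $\psi^2$ symmetrically. On the edges outside $K$ use $\psi=(\psi^1+\psi^2)/2$.

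For $w\in X_1$, let $p_w<\pi$ be the total of its $\psi^1$-shares on edges outside $K$. Its $\psi^2$-shares vanish, so its $\psi$-shares are below $\pi/2$ and

$$\sum_{e\notin K}\tan\psi_{e,w}\le\kappa_w:=\tan(p_w/2).$$

Under $\psi^1$, the edges of $H_1$ that meet $X_1$ are carried entirely by $X_1$. Therefore

$$\sum_{e\in H_1,\ e\text{ meets }X_1}(\pi-\delta)<\sum_{w\in X_1}(\pi-p_w)\le\sum_{w\in X_1}\xi(\kappa_w).$$

All nodes of $X_1$ have degree at least two in $H_1$. By Lemma 1, some $f_1$ vanishing at the nodes of $H_1\cap H_2$ has $Q_{H_1}(f_1)+\sum_{X_1}\kappa_wf_1(w)^2<0$. By (1) we may take $f_1=0$ on all of $H_1\cap H_2$, and we extend it by zero to $K$. The symmetric argument gives $f_2$.

These two functions are never nonzero at the same point, and the shares at nodes of $H_1\cap H_2$ are zero. So (3) holds on their span, and Lemma 2 contradicts $(*)$.

The unique maximal member contains every node and edge, so $G=F(c)$ for some $c$. Let $t$ be $c$ if it is a node, and an end of $c$ otherwise. Adding an edge at an existing node raises $\rho$ by at most $\delta$. Hence $\varphi(t)\ge\rho(G)-\delta$, and (4) applies. ∎

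### *D. Heavy Walks*

For a node $t\ne v$, let $\mathcal P_t$ be the set of share assignments on all edges with load $0$ at $t$, at most $\pi-h$ at $v$, and at most $\pi$ elsewhere. By sparsity and the orientation criterion,

$$\mathcal P_t\ne\emptyset\iff\varphi(t)\ge\pi+h .$$

Since $\varphi(v)=\pi$, Lemma 3 provides such a $t$.

Given $\psi\in\mathcal P_t$, define its *heavy walk*. Start at $w_0=v$ with $S_0=\pi-h$. At $w_i$, the shares on edges other than the arrival edge total at most $S_i$. If one of them, $q_i$, exceeds $S_i/2$, cross that edge $e$ to $w_{i+1}$ and put

$$S_{i+1}=q_i+\theta_e=\pi-\psi_{e,w_{i+1}}.$$

The walk ends when it reaches $t$, repeats a node, or *stalls* for lack of such an edge.

*Step 1: the walk does not stall.* This step does not use equal edge lengths, so it also applies when $t$ is a node inserted into an edge.

Put $\Psi(S)=2\tan(S/2)$, so that $\Psi(S_0)=\kappa$. Suppose the walk stalls at $w_n$. Let $K$ be the path $w_0\dots w_n$ together with the isolated node $t$. Put $f(t)=0$ and $f(w_0)=1$. At distance $s$ along the edge leaving $w_i$, put

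$$f=f(w_i)\,\frac{\cos^4((q_i+s)/2)}{\cos^4(q_i/2)} .$$

Then $f'=-\Psi f$ and $f''+f=\frac34\Psi^2f\ge0$, where $\Psi=\Psi(q_i+s)$. Integration by parts bounds the contribution of this edge to $Q_K$ by

$$\Psi(q_i)f(w_i)^2-\Psi(S_{i+1})f(w_{i+1})^2 .$$

The shares of $w_i$ on edges outside $K$ are at most $S_i/2\le\pi/2$. Let $T_i$ be the sum of their tangents. If $S_i=\pi$, then $f(w_i)=0$. So (3) follows once we show, whenever $S_i<\pi$, that

$$\Psi(q_i)+T_i\le\Psi(S_i)\quad(i<n),\qquad T_n\le\Psi(S_n).$$

For the first inequality, let $p<q_i$ be the total of these shares. Convexity gives

$$\Psi(S_i)-\Psi(q_i)\ge\Psi(q_i+p)-\Psi(q_i)\ge\Psi(2p)-\Psi(p)=2\tan p-2\tan\frac p2\ge\tan p\ge T_i.$$

For the second, the shares lie in $[0,S_n/2]$ and total at most $S_n$. Convexity of the tangent gives $T_n\le2\tan(S_n/2)$.

All shares at $t$ vanish, so (3) holds on the span of $f$ and the indicator of $t$. Lemma 2 contradicts $(*)$.

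*Step 2: the walk does not repeat a node.* By Step 1, the walk is determined by finitely many strict inequalities. It is therefore locally constant on the convex set $\mathcal P_t$, and hence constant. Suppose it closes a cycle. Decrease all forward shares on that cycle, and increase the opposite shares by the same amount, until a forward share is zero. The loads do not change but the walk must, a contradiction.

*Step 3: the walk can be prolonged.* We now know that every heavy walk is a path from $v$ to $t$. Choose $t$ and $\psi\in\mathcal P_t$ for which this path $P$ is longest. Since $t$ is not pendant, it has an edge $e=tt'$ other than the last edge of $P$. The share of $t'$ on $e$ is $\pi-\delta>\pi/2$. Hence $t'\notin P$, for otherwise $P$ would have used $e$.

We claim that $\mathcal P_{t'}\ne\emptyset$. If not, some subgraph $H\ni v,t'$ has $\rho(H)\le\pi+h-\delta$, and so $t\notin H$. Adding $t$ and $e$ gives a subgraph $H^+$ with $\rho(H^+)\le\pi+h$. The edges of $H^+$ then use up the entire load allowed to its nodes under $\psi$. These nodes have zero shares on all other edges. Thus $P$ stays in $H^+$ and enters $t$ through $e$, contrary to the choice of $e$.

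Take $\psi'\in\mathcal P_{t'}$. For $0\le\eta\le1$, give the edges other than $e$ the shares $(1-\eta)\psi+\eta\psi'$. On these edges $t$ has load at most $\eta\delta$, and $t'$ has load at most $(1-\eta)\delta$. For $0<\eta<1$, insert a node $t_\eta$ into $e$ at distance $\eta\delta$ from $t$, and give it zero shares. This adds $\pi-\eta\delta$ to the load of $t$ and $\pi-(1-\eta)\delta$ to that of $t'$. We obtain a member of $\mathcal P_{t_\eta}$.

Follow the heavy walk until it first meets $\{t,t'\}$ or repeats a node. By Step 1 it does not stall earlier. So this initial part is locally constant in $\eta\in[0,1]$, and always equals $P$. At $\eta=1$ the share of $t$ on $e$ is $\pi-\delta$, so the walk continues to $t'$. It is then longer than $P$.

This contradiction proves Theorem 4. ∎

### *E. Proof of Theorem 2*

For trees, $\sigma=\ell\pi/2$ and the equilateral star is the unique optimizer [4, Theorem 2.2]. This covers Theorems 1 and 2 for $\beta=0$, so assume $\beta\ge1$.

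By continuity it suffices to treat positive lengths. Normalize $\lambda_1(\Gamma)=1$. For $\ell=0$, apply Theorem 4 with $\kappa=0$.

For $\ell\ge1$, repeatedly delete a shortest pendant edge, suppressing nodes of degree two, until one pendant edge is left. The index stays at most one. Two pendant edges longer than $\pi/2$ would give index at least two, so every deleted edge has length at most $\pi/2$.

Let $x$ be the largest deleted length, with $x=0$ if nothing was deleted. The surviving pendant edge has length at least $x$. Replace its terminal segment of length $x$ by the term $-f(v)^2\tan x$ and apply Theorem 4, passing to a limit if $x=\pi/2$. This gives

$$|\Gamma|\le\pi\beta+\ell x+\xi(\tan x). \tag{5}$$

The derivative of the right side is $\ell-4/(1+3\cos^2x)$. The maximum is therefore at:

- $x=0$ for $\ell=1$;
- $\cos^2x=1/3$ for $\ell=2$;
- $\cos x=1/3$ for $\ell=3$;
- $x=\pi/2$, and nowhere else, for $\ell\ge4$.

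These values give Table 1.

For sharpness, recall that $Q\ge0$ on an edge of length $\pi$ whose end values are opposite (Wirtinger's inequality). So $\beta+1$ parallel edges of length $\pi$ have $\lambda_1\ge1$. This settles $\ell=0$, and also $\ell=1$ by adding a pendant edge of length zero.

For $\ell=2$, put $a=\arctan\sqrt2$. Join $u$ to $q$ by $\beta$ edges of length $\pi$. Add edges $qw$ and $wu$, and pendant edges at $u$ and $w$, all of length $a$. On the hyperplane $f(q)=-f(u)$ the cross terms in (1) cancel, and

$$Q(f)\ge(2\cot a-\tan a)\big(f(u)^2+f(w)^2\big)=0 .$$

Thus $\lambda_1\ge1$, while the total length is $\pi\beta+4a$.

Finally, take any skeleton with $\beta\ge1$ and contract a spanning tree of its non-pendant nodes. With suitable lengths the result is $P(\beta,\ell)$. There $Q\ge0$ on the functions vanishing at the central node. Hence

$$\sigma(\mathcal S)\ge\pi(\beta+\ell/2), \tag{6}$$

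which gives sharpness for $\ell\ge4$. ∎

### *F. Proof of Theorem 1*

For $\ell\ge4$ the value of $\sigma$ follows from Theorem 2 and (6). Every other non-exceptional skeleton with $\beta\ge1$ has either

(i) two cyclic blocks, or

(ii) two pendant edges at a common node, which we mark.

By (6), scaling and continuity, it suffices to show that $\lambda_1(\Gamma)>1$ implies $|\Gamma|\le\pi(\beta+\ell/2)$ in these cases. We use induction on $\ell$.

Suppose a pendant edge has length at least $\pi/2$. Its terminal segment of length $\pi/2$ supports a cosine with $Q=0$. On the rest of the graph, $Q$ must then be nonnegative on functions vanishing at the cut point, and (2) gives the bound.

So assume all pendant edges are shorter than $\pi/2$. If one is unmarked, delete it and apply induction. Otherwise we choose a subgraph $B$ that meets the rest $G$ of the graph in a single node $v$, such that $\deg_Bv\ge2$ and $Q_B$ is positive definite on $\{f(v)=0\}$.

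- In case (ii), let $B$ consist of the marked edges.
- In case (i), no pendant edges remain, so the block tree has at least two end blocks, and they are cyclic. Since $\lambda_1>1$, at most one of them fails the positivity condition. Let $B$ be another one.

In both cases $B$ contains all pendant nodes of $\Gamma$. Put $\kappa=-\min\{Q_B(f):f(v)=1\}$, which is finite and positive. Extending functions from $G$ by multiples of the minimizer shows that $Q_G-\kappa f(v)^2$ has index at most one. Theorem 4 gives

$$|G|\le\pi\beta(G)+\xi(\kappa).$$

Also $Q_B(f)+\kappa f(v)^2\ge0$ for all $f$. Lemma 1 with $X=V(B)$ gives

$$|B|\le\pi\big(\beta(B)+\ell/2\big)-\xi(\kappa).$$

Adding the two inequalities proves the bound.

*Uniqueness for $\ell\ge4$.* Contracting a non-loop edge preserves $\beta$ and does not raise $\ell$. Contracting a loop lowers $\beta$ by one and raises $\ell$ by at most one. By Table 1, neither operation raises $\pi\beta+c_\ell$, and the first change of $(\beta,\ell)$ lowers it. So an optimal metric graph $\Gamma$ has the same $\beta$ and $\ell$ as $\mathcal S$.

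Normalize $\lambda_1=1$. Equality in (5) forces every deleted edge to have length $\pi/2$, so all pendant edges of $\Gamma$ have length at least $\pi/2$. Let $f_i$ be the cosine supported on the terminal segment of length $\pi/2$ of the $i$-th one. Then $f_i-f_j$ has mean zero and $Q=0$, so it is an eigenfunction. Its outgoing derivatives must sum to zero at every point. Hence all these segments end at one node $o$.

The rest of $\Gamma$ has length $\pi\beta$. On it $Q\ge0$ whenever $f(o)=0$, since otherwise subtracting a multiple of $f_1$ would give a mean-zero function with $Q<0$. By the strict form of (2), it consists of $\beta$ loops at $o$. Each has length at most $\pi$, hence exactly $\pi$. ∎

### *G. Proof of Theorem 3*

*Lower bound on SLEM.* Given a realization, let the length of each skeleton edge be its number of relays. Let $f$ be an eigenfunction for $\lambda_1=k^2$, so that $k\le\sigma/R<\pi$. Relay $i$ corresponds to a unit interval with end values $a_i,b_i$. The identities $\int f=0$ and $\int f'^2=k^2\int f^2$ become

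$$\sum_i(a_i+b_i)=0,\qquad\sum_i(b_i-a_i)^2=\tan^2\frac k2\sum_i(a_i+b_i)^2>0 .$$

At relays put $y_i=(a_i+b_i)/2$ and $z_i=\pm(b_i-a_i)/2$, with signs alternating along each path. At skeleton nodes put $y=f$ and $z=0$. Then $|y_i-y_j|=|z_i-z_j|$ on every link, which is the dual condition (12-b) of [1]. If $W$ has *SLEM* $s$, it follows that

$$(1-s)\sum_{\text{relays}}y_i^2\le(1-s)\|y-\bar y\mathbf 1\|^2\le y^T(I-W)y=z^T(I-W)z\le(1+s)\|z\|^2,$$

where we may assume $s\le1$. Hence $(1-s)/(1+s)\le\tan^2(k/2)$, that is, $s\ge\cos k\ge\cos(\sigma/R)$.

*Construction.* Put at least two relays on every edge, in proportions converging to optimal lengths. Let $D\ge2$ bound the degrees. Give length $l=1$ to links between two relays and $l=D$ to the other links. By continuity, the resulting metric graph has $\lambda_1=(1+o(1))\sigma^2/R^2$.

Let $\mathcal L$ be the graph Laplacian with link weights $1/(2l)$. Weighted degrees are at most one, so $\mathcal L\preceq2I$. The linear interpolation $f$ of a vector $y$ has $\int f'^2=2y^T\mathcal Ly$. On a link with end values $a,b$ it satisfies

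$$\int f^2=\frac l2(a^2+b^2)-\frac{l^2}6\int f'^2 .$$

Apply this after subtracting the mean of $f$. The half-lengths at each node total at least one, so

$$\|y-\bar y\mathbf 1\|^2\le2\Big(\frac1{\lambda_1}+\frac{D^2}6\Big)\,y^T\mathcal Ly .$$

The nonzero eigenvalues of $\mathcal L$ therefore lie in $[\mu,2]$, with $\mu=(1+o(1))\sigma^2/(2R^2)$. The matrix $W=I-2\mathcal L/(2+\mu)$ has *SLEM* at most $(2-\mu)/(2+\mu)$. ∎

## V. CONCLUSION

For every non-exceptional skeleton, the Petal network maximizes the spectral gap of the metric graph and gives the asymptotically fastest consensus. The optimal value depends only on the numbers of independent cycles and pendant nodes.

Two questions remain open. For an individual exceptional skeleton we have shown in general only that $\pi(\beta+\ell/2)\le\sigma\le\pi\beta+c_\ell$. For $\ell=3$ these bounds differ by less than $0.068\pi$, and we do not know whether the Petal network is always optimal in that case.
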